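# The attainable accuracy of tangential rational Krylov subspace methods for large Lyapunov matrix equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tangential rational Krylov methods with adaptive poles, with or without sketching, solve $AX+XA^T+BB^T=0$ using basis vectors $(A-sI)^{-1}Bd$. We determine the accuracy they can attain when the shifted systems are solved with a small relative residual $u$. Let the numerical range of $A$ lie in a compact convex set $E$ in the open left half-plane. Let $\alpha\in(0,1]$ be the minimum on $-E$ of the harmonic measure of the convex set from which the poles are drawn.

We prove that a subspace method whose solves are nested at most $k$ deep has error at least $u^{kα+o(1)}$ under worst-case solve errors, however many solves it uses. For $m$ solves with independent random errors, $u$ is replaced by $u/\sqrt m$. These bounds hold for all sufficiently large members of any family of problems whose limiting spectral measure is dense enough along $\partial E$. The exponent $k\alpha$ is attained for every matrix with numerical range in $E$.

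The tangential methods have $k=1$. For real poles and long sectors of half-angle $\theta$, $\alpha$ tends to $(\pi-2\theta)/(\pi-\theta)$, so the fraction of digits retained can be arbitrarily small. We also give a small, well-conditioned example in which correct rounding alone causes stagnation.

## 1. Introduction

We consider the continuous-time Lyapunov equation
$$AX+XA^T+BB^T=0,\tag{1.1}$$
with a large stable matrix $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times p}$, $p\ll n$. Its solution is the controllability Gramian used in model reduction. The rational Krylov subspace method (RKSM) approximates $X$ from a subspace generated by shifted linear solves. In exact arithmetic it converges geometrically for suitable poles, provided the numerical range $W(A)$ lies in the open left half-plane [2, 8].

For large $p$, Druskin, Simoncini and Zaslavsky [9] proposed a tangential variant that adds only a few vectors $(A-sI)^{-1}Bd$ per step. Zhang and Xue [20] accelerated it by randomized sketching and gave a convergence bound in exact arithmetic. On two nonsymmetric problems, however, they found that the standard method with adaptive poles stagnates at relative residuals between $4.8\times10^{-7}$ and $4.1\times10^{-5}$, and that the sketched method behaves similarly [20, Table 3]. They suggest ill-conditioned shifted matrices as a contributing cause, and they also warn against nearly equal poles. This leaves open how much accuracy could be recovered by better poles, directions, orthogonalization or sketches.

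Inexact solves have been studied in several related settings. Kürschner and Freitag [12] bound the residual gap for ADI and for RKSM based on the rational Arnoldi process. Beattie, Gugercin and Wyatt [1] analyze inexact tangential interpolation. Berljafa and Güttel [4] show how the continuation vectors affect conditioning in parallel rational Arnoldi, and Lund and Schweitzer [14] study the stability of extended Krylov bases. Güttel and Shao [11] bound the amplification of solve errors by partial fractions with real poles. Xue and Zhang [19] observe that the change of basis in a tangential method can amplify these errors. To our knowledge, none of these works gives a lower bound on the attainable error that holds for all choices of poles.

In this paper we prove such a bound and show that its exponent is sharp. The vectors $(A-sI)^{-1}Bd$ sample the resolvent on the pole set, whereas $X$ depends on the resolvent along the mirrored numerical range. Passing from one to the other is analytic continuation, which is known to turn data errors $u$ into errors of a fractional power of $u$ [7, 10, 18]. That principle gives our upper bound. The lower bound must also handle methods that multiply by $A$ exactly and feed computed vectors back into the solver. We do this with a chain of rational function spaces that an inexact solve can climb only one link at a time, and with a bounded map that converts random errors into worst-case ones.

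Section 2 describes the methods and the computational model. Section 3 proves the lower bound. Section 4 gives matching upper bounds, including one for the adaptive tangential method itself. Section 5 contains examples, and section 6 concludes.

## 2. Background

Throughout, $E$ is a compact convex subset of the open left half-plane, and $W(A)\subset E$. The pole set $\Sigma$ is either a compact convex subset of the closed right half-plane or a real half-line $[\sigma,\infty]$ with $\sigma\ge0$. Both sets are symmetric about the real axis and contain more than one point.

Put $a=\operatorname{dist}(E,i\mathbb R)$ and $M=2\max_{z\in E}|z|$, so that $\|A\|\le M$. The operator $\mathcal L_A(Y)=AY+YA^T$ satisfies
$$\operatorname{Re}\langle \mathcal L_AY,Y\rangle\le-2a\|Y\|_F^2,\qquad \|\mathcal L_AY\|_F\le 2M\|Y\|_F.\tag{2.1}$$
Hence every error bound below is also a residual bound, up to a constant factor. Unmarked norms are 2-norms, and $\|f\|_E=\max_E|f|$. Constants $c,C>0$ may change from line to line. They never depend on $n$, $p$, $u$ or the number of solves.

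### 2.1. Tangential RKSM with inexact solves

Let $V$ be a real orthonormal basis of the current subspace, which contains $\operatorname{range}(B)$. For a real sketching matrix $S$, define
$$T=(SV)^\dagger SAV,\qquad R(s)=(A-sI)V(T-sI)^{-1}V^TB-B.$$
The approximate solution is $X_V=VYV^T$, where $TY+YT^T+V^TBB^TV=0$. The choice $S=I$ gives the standard method. The non-orthogonal basis used in [20] yields the same $R(s)$ and $X_V$.

A step with adaptive poles finds $s\in\Sigma$ maximizing $\|SR(s)\|$. It takes a leading right singular vector $d$ of $SR(s)$, and possibly further directions. It then solves $(A-sI)y=Bd$ and appends the real and imaginary parts of $y$ to the subspace.

A *$u$-solve* with finite pole $s\in\Sigma$ and right-hand side $w$ returns a vector $y$ such that
$$\|w-(A-sI)y\|\le u\|w\|.\tag{2.2}$$
Except in section 5.2, all other operations are exact.

### 2.2. The depth of a run

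Fix an integer $J\ge0$. A *run* is a finite collection of $u$-solves with poles $s_i$, right-hand sides $w_i$ and results $y_i$, together with an output matrix $\widetilde X$. Assign to each solve a level in $\{1,\dots,k\}$, and define complex subspaces by
$$\begin{aligned}
\mathcal W_0&=\operatorname{range}(B),\qquad \mathcal W_j=\mathcal V_{j-1}+\operatorname{span}\{y_i,\bar y_i:\ i\text{ has level }j\},\\
\mathcal V_j&=\mathcal W_j+A\mathcal W_j+\dots+A^J\mathcal W_j .
\end{aligned}\tag{2.3}$$
The run has *depth $k$* if the levels can be assigned so that $w_i\in\mathcal V_{j-1}$ for every solve of level $j$, and $\operatorname{range}(\widetilde X)\subset\mathcal V_k$.

The poles, right-hand sides and output may be chosen in any manner, even with full knowledge of $A$ and $X$. The method of section 2.1 therefore has depth one, whatever the sketch, the orthogonalization and the number of steps. A rational Arnoldi process with $k$ parallel rounds of solves has depth $k$.

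### 2.3. Harmonic measure and rational functions

Let $\omega$ be the continuous function on $\overline{\mathbb C}$ that equals $0$ on $E$, equals $1$ on $\Sigma$, and is harmonic elsewhere. Define
$$\alpha=\alpha(E,\Sigma)=\min_{z\in-E}\omega(z).\tag{2.4}$$
By the maximum principle, $0<\alpha\le1$, and the minimum is attained on $-\partial E$. Moreover, $\alpha=1$ if and only if $-E\subset\Sigma$.

Let $\phi$ map $\overline{\mathbb C}\setminus E$ conformally onto the exterior of the unit disk, with $\phi(\infty)=\infty$ and $\phi'(\infty)>0$. The Green function of this domain is
$$g(z,\sigma)=\log\left|\frac{1-\overline{\phi(\sigma)}\phi(z)}{\phi(z)-\phi(\sigma)}\right|,\qquad g(z,\infty)=\log|\phi(z)|.$$
We use three known results.

**Bernstein–Walsh inequality.** If a rational function $f$ has poles $\sigma_1,\dots,\sigma_N\notin E$, counted with multiplicity, then the maximum principle gives
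$$|f(z)|\le\|f\|_E\exp\Big(\sum_i g(z,\sigma_i)\Big),\qquad z\notin E.\tag{2.5}$$

**Faber transform** [3, section 2]. For every finite Blaschke product $\beta$, there is a rational function $\psi$ with $\|\psi\|_E\le3$ such that $\psi-\beta\circ\phi$ is analytic on $\overline{\mathbb C}\setminus E$. It has real coefficients if $\beta$ does. The maximum principle then gives
$$|\psi-\beta\circ\phi|\le4\quad\text{outside }E.\tag{2.6}$$

**Crouzeix–Palencia inequality** [6]. If $f$ is analytic near $E$, then $\|f(A)\|\le(1+\sqrt2)\|f\|_E$.

## 3. A lower bound on the attainable accuracy

We first replace vectors by rational functions. We then construct function spaces that are nearly closed under shifted solves but remain far from the solution.

### 3.1. Problems with a limiting measure

**Assumption 3.1.** The matrices $A_n\in\mathbb R^{n\times n}$ satisfy $W(A_n)\subset E$, and $B_n\in\mathbb R^{n\times p}$ with $p$ fixed. There is a probability measure $\mu$ on $E$ such that, for all polynomials $f,h$,
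$$(h(A_n)B_n)^*f(A_n)B_n\to\Big(\int f\bar h\,d\mu\Big)I,\tag{3.1}$$
$$\frac1n\operatorname{tr}\big(h(A_n)^*f(A_n)\big)\to\int f\bar h\,d\mu\tag{3.2}$$
as $n\to\infty$. For some $c,\gamma>0$, every disk of radius $r\le1$ centered on $\partial E$ has $\mu$-measure at least $cr^\gamma$.

By concentration of measure on the sphere, (3.2) implies (3.1) almost surely when the columns of $B_n$ are independent uniformly random unit vectors. For the same reason, (3.1) remains true almost surely when finitely many such columns are appended to $B_n$.

For example, (3.2) holds for normal matrices whose eigenvalues become uniformly distributed in $E$ or on $\partial E$. It also holds for the tridiagonal Toeplitz matrices $\operatorname{tridiag}(a_1,a_0,a_2)$ with $a_1>a_2>0$ and $a_0<-a_1-a_2$, because these are rank-two modifications of circulants. In that case $E$ is the ellipse bounded by $a_0+a_1e^{it}+a_2e^{-it}$, and $\mu$ is the image of $dt/2\pi$. The eigenvalues of these matrices are real, yet $\alpha<1$ for every real pole set.

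We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm of a scalar or vector function.

**Proposition 3.2.** *Let $\mu$ be as in Assumption 3.1, and let $K\subset\overline{\mathbb C}\setminus E$ be compact.*

*(i) Every rational function $f$ of degree at most $N\ge1$ with poles in $K$ satisfies $\|f\|_E\le CN^\gamma\|f\|_\mu$, where $C$ does not depend on $N$.*

*(ii) Suppose that blocks $[c_1,\dots,c_r]\in\mathbb R^{n\times r}$ satisfy (3.1) in place of $B_n$. For $F=(F_1,\dots,F_r)$, put $\mathcal EF=\sum_iF_i(A_n)c_i$. For fixed $N$ and all sufficiently large $n$,*
$$\tfrac12\|F\|_\mu\le\|\mathcal EF\|\le2\|F\|_\mu\tag{3.3}$$
*holds for every $F$ whose components are as in (i).*

*Proof.* Part (i) is a standard mass-density argument; compare [17]. Every point of $E$ is an endpoint of a segment in $E$ of length $\operatorname{diam}(E)/2$. Comparison with the Green function of this segment gives $g(z,\infty)\le C\operatorname{dist}(z,E)^{1/2}$. The formula for $g$ shows that $g(z,\sigma)\le Cg(z,\infty)$ for $z$ near $E$, uniformly in $\sigma\in K$.

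By (2.5), $|f|\le C\|f\|_E$ within distance $cN^{-2}$ of $E$. Cauchy's estimate for $f'$ then gives $|f|\ge\|f\|_E/2$ on a disk of radius $cN^{-2}$ about a point of $\partial E$ where $|f|$ is largest. Integrating over this disk proves (i).

For (ii), normalize $\|F\|_\mu=1$. These functions are uniformly bounded on a fixed neighborhood of $E$. By the theorems of Montel and Runge, for each $\delta>0$ they have a finite $\delta$-net of polynomial vectors in the uniform norm on $E$. On this net, $\|\mathcal EF\|\to\|F\|_\mu$ by (3.1). Both norms are Lipschitz continuous with respect to the uniform norm, uniformly in $n$, by the Crouzeix–Palencia inequality. Taking $\delta$ small proves (3.3). ∎

### 3.2. A chain of rational function spaces

For a real polynomial $q$ of degree $\ell$ without zeros in $E$, define
$$\mathcal P_j=\{\pi/q^j:\deg\pi\le j(\ell+J)\},\qquad \mathcal Q_j=\{\pi/q^j:\deg\pi\le j(\ell+J)+J\},$$
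where $\pi$ ranges over complex polynomials. These spaces are closed under conjugation of coefficients. They mirror the recursion (2.3), since
$$\mathcal Q_{j-1}\subset\mathcal P_j,\qquad z^i\mathcal P_j\subset\mathcal Q_j\quad(0\le i\le J).\tag{3.4}$$
The solution of (1.1) corresponds to the kernel $\chi(z,\lambda)=-1/(z+\lambda)$. We measure its distance from $\mathcal Q_k$ by
$$D=\Big(\int\operatorname{dist}_\mu\big(\chi(\cdot,\lambda),\mathcal Q_k\big)^2\,d\mu(\lambda)\Big)^{1/2}.$$

**Proposition 3.3.** *Let $\mu$ be as in Assumption 3.1. Fix $k\ge1$, $J\ge0$ and $\varepsilon>0$. For every sufficiently small $\eta>0$, there are a polynomial $q$ and functions $\psi_j\in\mathcal P_j$, $1\le j\le k$, with real coefficients and $\|\psi_j\|_E\le3$, such that:*

*(i) For every $f\in\mathcal Q_{j-1}$ and finite $s\in\Sigma$, the number $t=f(s)/\psi_j(s)$ satisfies*
$$|t|\le\eta\|f\|_\mu,\qquad \frac{f-t\psi_j}{z-s}\in\mathcal P_j .$$

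*(ii) $D\ge\eta^{k\alpha+\varepsilon}$.*

*Proof.* Choose $\delta\in(0,1/3)$ such that
$$k\,\frac{\alpha+\delta}{1-3\delta}<k\alpha+\varepsilon,\qquad 1-\delta\notin\{\alpha,\omega(\infty)\}.$$
Let $\Gamma=\{\omega=1-\delta\}$. This compact subset of $\mathbb C$ is disjoint from $E$ and $\Sigma$. The function $\omega_\delta=\min(\omega,1-\delta)$ is bounded and superharmonic outside $E$, harmonic there off $\Gamma$, and zero on $\partial E$. By the Riesz decomposition theorem [16],
$$\omega_\delta(z)=\int g(z,\sigma)\,d\nu(\sigma)$$
for a finite positive measure $\nu$ on $\Gamma$ that is invariant under conjugation.

Put $\Lambda=\log(1/\eta)/(1-3\delta)$. Choose $\sigma_1,\dots,\sigma_\ell\in\Gamma$ in conjugate pairs, with $\ell=O(\Lambda)$, so that $\Lambda^{-1}\sum_i\delta_{\sigma_i}$ converges weakly to $\nu$ as $\eta\to0$. Set
$$q(z)=\prod_i(z-\sigma_i),\qquad U(z)=\sum_ig(z,\sigma_i).$$
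Then $U/\Lambda\to\omega_\delta$ uniformly on compact subsets of $\overline{\mathbb C}\setminus(E\cup\Gamma)$.

Let $\zeta\in-\partial E$ satisfy $\omega(\zeta)=\alpha$. Take a closed disk $\Delta$ about $\zeta$, disjoint from $E\cup\Gamma$, on which $\omega\le\alpha+\delta/2$. For small $\eta$,
$$U\ge(1-2\delta)\Lambda\ \text{ on }\Sigma,\qquad U\le(\alpha+\delta)\Lambda\ \text{ on }\Delta.\tag{3.5}$$

The function $G_j=jU+jJg(\cdot,\infty)$ equals $\log|\beta_j\circ\phi|$ for a finite Blaschke product $\beta_j$ with real coefficients. Let $\psi_j\in\mathcal P_j$ be its Faber transform. By (2.6) and (3.5), $|\psi_j|\ge e^{G_j}/2$ on $\Sigma$ for small $\eta$.

For $f\in\mathcal Q_{j-1}$, inequality (2.5) gives $|f|\le\|f\|_Ee^{G_j-U}$. Proposition 3.2(i) then yields
$$|t|\le2\|f\|_Ee^{-U(s)}\le C\Lambda^\gamma e^{-(1-2\delta)\Lambda}\|f\|_\mu\le\eta\|f\|_\mu .$$
The function $f-t\psi_j\in\mathcal P_j$ vanishes at $s$, and $q(s)\ne0$. Its numerator is therefore divisible by $z-s$. This proves (i).

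For (ii), let $\lambda\in E\cap(-\Delta)$ and $f\in\mathcal Q_k$. The function
$$h(z)=1+(z+\lambda)f(z)=(z+\lambda)\big(f(z)-\chi(z,\lambda)\big)$$
satisfies $h(-\lambda)=1$. Its denominator divides $q^k$, and its pole at infinity has order at most $(k+1)J+1$. By (2.5), (3.5) and Proposition 3.2(i),
$$1\le Ce^{kU(-\lambda)}\|h\|_E\le C\Lambda^\gamma e^{k(\alpha+\delta)\Lambda}\|f-\chi(\cdot,\lambda)\|_\mu .$$
Since $\mu(-\Delta)>0$, we obtain $D\ge c\Lambda^{-\gamma}e^{-k(\alpha+\delta)\Lambda}$. The choice of $\delta$ gives (ii). ∎

### 3.3. Worst-case and random solve errors

To model random errors, let $\xi_i,\xi_i'$, $1\le i\le m$, be independent uniformly random unit vectors in $\mathbb R^n$. We say that the solves have *random residuals* if
$$w_i-(A-s_iI)y_i=u\|w_i\|\cdot\begin{cases}\xi_i&\text{if $s_i$ and $w_i$ are real},\\ (\xi_i+\mathrm i\xi_i')/\sqrt2&\text{otherwise}.\end{cases}\tag{3.6}$$
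The run may know all these vectors in advance.

**Theorem 3.4.** *Let Assumption 3.1 hold, and let $X$ solve (1.1) for $(A_n,B_n)$. Fix $k\ge1$, $J\ge0$ and $\varepsilon>0$. There is $u_0>0$, depending only on $E,\Sigma,\mu,k,J,\varepsilon$, such that the following hold for $0<u\le u_0$.*

*(a) For all sufficiently large $n$, there is a solver satisfying (2.2) for which every run of depth $k$, with any number of solves, has*
$$\|X-\widetilde X\|_F\ge u^{k\alpha+\varepsilon}.$$

*(b) Fix $m\ge1$, and let the solves have random residuals. Almost surely, for all sufficiently large $n$, every run of depth $k$ with at most $m$ solves has*
$$\|X-\widetilde X\|_F\ge\big(u/\sqrt m\big)^{k\alpha+\varepsilon}.$$

*Proof.* Apply Proposition 3.3 with $\varepsilon/2$ in place of $\varepsilon$. Take $\eta=u/12$ in case (a) and $\eta=u/(12\sqrt m)$ in case (b).

Define $\mathcal E$ from the block $B_n$ in case (a), and from $[B_n,\xi_1,\xi_1',\dots,\xi_m,\xi_m']$ in case (b). All functions below have poles in $\Gamma\cup\Sigma\cup\{\infty\}$. Their degrees are bounded independently of $n$ and of the run. Thus (3.3) applies to all of them once $n$ is large, almost surely in case (b).

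In each case we construct a space $\widehat{\mathcal V}$ of vector functions and a linear map $\Theta$ from vector to scalar functions such that
$$\mathcal V_k\subset\mathcal E\widehat{\mathcal V},\qquad \Theta\widehat{\mathcal V}\subset\mathcal Q_k,\qquad \Theta(fe_1)=f,\qquad \|\Theta F\|_\mu\le\sqrt{10}\,\|F\|_\mu .\tag{3.7}$$

*Step 1: worst-case errors.* Suppose the solver receives $w=\mathcal EF$ with $F\in(\mathcal Q_{j-1})^p$, where $j\le k$ is as small as possible. It sets $t=F(s)/\psi_j(s)\in\mathbb C^p$ and returns
$$y=\mathcal E\Big(\frac{F-t\psi_j}{z-s}\Big)\in\mathcal E\big((\mathcal P_j)^p\big).$$
The residual is $\mathcal E(t\psi_j)$, whose norm is at most
$$6\|t\|\le6\eta\|F\|_\mu\le12\eta\|w\|=u\|w\|.$$
For all other right-hand sides the solver is exact. By (3.4) and induction, $\mathcal V_j\subset\mathcal E((\mathcal Q_j)^p)$. Hence (3.7) holds with $\widehat{\mathcal V}=(\mathcal Q_k)^p$ and $\Theta F=F_1$.

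*Step 2: random errors.* We lift the run to vector functions, level by level. Start from the constant vectors $e_1,\dots,e_p$. Apply the recursion (2.3) with multiplication by $z$ in place of $A$, and call the resulting spaces $\widehat{\mathcal V}_j$.

The solves are lifted as follows. For a solve $i$ of level $j$, write $w_i=\mathcal EF^{(i)}$ with $F^{(i)}\in\widehat{\mathcal V}_{j-1}$. Let $r_i$ be the constant vector, supported on the two coordinates of $\xi_i,\xi_i'$, that represents the residual (3.6). Then $y_i=\mathcal EY^{(i)}$, where
$$Y^{(i)}=\frac{F^{(i)}-r_i}{z-s_i}.$$
Thus $\mathcal E\widehat{\mathcal V}_j=\mathcal V_j$. The components of functions in $\widehat{\mathcal V}=\widehat{\mathcal V}_k$ have degree at most $2m+(k+1)J$.

Let $j(i)$ be the level of solve $i$, and put
$$\Theta F=F_1+\sum_i\psi_{j(i)}\,\big(\theta_iF_{p+2i-1}+\theta_i'F_{p+2i}\big).$$
We will choose real numbers with $\theta_i^2+\theta_i'^2\le1/m$. The Cauchy–Schwarz inequality then gives the norm bound in (3.7). The map $\Theta$ commutes with multiplication by scalar rational functions and with conjugation of coefficients.

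Clearly $\Theta\widehat{\mathcal V}_0\subset\mathcal Q_0$. Suppose the numbers for all levels below $j$ have been chosen so that $\Theta\widehat{\mathcal V}_{j-1}\subset\mathcal Q_{j-1}$. Later choices do not affect this inclusion, because functions in $\widehat{\mathcal V}_{j-1}$ vanish in the corresponding coordinates.

For a solve $i$ of level $j$, put $f=\Theta F^{(i)}$ and $t=f(s_i)/\psi_j(s_i)$. Proposition 3.3(i) and (3.3) give
$$|t|\le2\sqrt{10}\,\eta\|w_i\|.$$
If $w_i=0$, set $\theta_i=\theta_i'=0$. If $s_i$ and $w_i\neq0$ are real, then $F^{(i)}$ has real coefficients, since $\mathcal E$ is injective on $\widehat{\mathcal V}$. In that case $t$ is real, and we set $\theta_i=t/(u\|w_i\|)$ and $\theta_i'=0$. Otherwise set $\theta_i+\mathrm i\theta_i'=\sqrt2\,t/(u\|w_i\|)$.

In every case $\theta_i^2+\theta_i'^2\le80\eta^2/u^2\le1/m$, and $\Theta r_i=t\psi_j$. Therefore
$$\Theta Y^{(i)}=\frac{f-t\psi_j}{z-s_i}\in\mathcal P_j .$$
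By (3.4), $\Theta\widehat{\mathcal V}_j\subset\mathcal Q_j$. This completes the induction and proves (3.7).

*Step 3: the distance to the solution.* By (2.1), $I+\tau\mathcal L_A$ is a strict contraction for some $\tau>0$, uniformly over all $A$ with $W(A)\subset E$. Hence
$$X=\tau\sum_{i\ge0}(I+\tau\mathcal L_A)^i(BB^T).$$
Fix $\delta_1>0$. Truncating this series gives a polynomial $\Pi(z,\lambda)=\sum_lf_l(z)h_l(\lambda)$, independent of $n$, such that
$$|\Pi-\chi|\le\delta_1\ \text{ on }E\times E,\qquad \|X-X_\Pi\|_F\le\delta_1,$$
where $X_\Pi=\sum_lf_l(A_n)B_n(h_l(A_n)B_n)^T$. We may take the $h_l$ orthonormal in $L^2(\mu)$.

Let $P$ be the orthogonal projector onto $\mathcal V_k$. By (3.3), the matrix $[h_1(A_n)B_n,h_2(A_n)B_n,\dots]$ has smallest singular value at least $1/2$. Keeping only the terms from the first column of $B_n$, we get
$$\|(I-P)X_\Pi\|_F^2\ge\tfrac14\sum_l\operatorname{dist}\big(\mathcal E(f_le_1),\mathcal V_k\big)^2 .$$
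For every $F\in\widehat{\mathcal V}$, relations (3.3) and (3.7) give
$$\|\mathcal E(f_le_1-F)\|\ge\frac{\|f_l-\Theta F\|_\mu}{2\sqrt{10}}\ge\frac{\operatorname{dist}_\mu(f_l,\mathcal Q_k)}{2\sqrt{10}}.$$
By orthonormality of the $h_l$, for $\delta_1<D$,
$$\sum_l\operatorname{dist}_\mu(f_l,\mathcal Q_k)^2=\int\operatorname{dist}_\mu\big(\Pi(\cdot,\lambda),\mathcal Q_k\big)^2d\mu(\lambda)\ge(D-\delta_1)^2 .$$
Taking $\delta_1=D/100$, we conclude that
$$\|X-\widetilde X\|_F\ge\|(I-P)X\|_F\ge\frac{D-\delta_1}{4\sqrt{10}}-\delta_1\ge\frac1{20}\,\eta^{k\alpha+\varepsilon/2}.$$
Both claims follow when $u_0$ is small enough. ∎

**Discussions.** The theorem applies to every family satisfying Assumption 3.1, so it does not depend on a specially designed matrix. Since $E$ is fixed, the shifted matrices have uniformly bounded condition numbers, and their conditioning cannot explain the lost power of $u$. Separating the poles, reorthogonalizing or enlarging the sketch does not change the depth, so none of these can improve the exponent. Unless the pole set covers all of $-E$, a method of depth one loses a fixed fraction of the digits. Reaching an error of order $u$ requires depth at least $1/\alpha$.

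## 4. Matching upper bounds

In this section $A$ is any real matrix with $W(A)\subset E$, and $\|B\|_F=1$. We assume that, for each subspace under consideration,
$$(1-\epsilon_0)\|x\|^2\le\|Sx\|^2\le(1+\epsilon_0)\|x\|^2\quad\text{for }x\in\operatorname{range}[V,AV],\qquad \epsilon_0=\frac a{4M}.\tag{4.1}$$
This is automatic for the standard method. Write $\Phi(z)=(A-zI)^{-1}B$ and $P=VV^T$.

### 4.1. From the pole set to the solution

Let $P_+$ be the orthogonal projector onto $\operatorname{range}[V,AV]$, and put $L=(SV)^\dagger SP_+$. Then $LV=I$ and $T=LAV$. By (4.1),
$$\|L-V^T\|\le\frac{\epsilon_0}{1-\epsilon_0}\le\frac a{2M}.$$
Consequently $\|L\|\le2$ and $\operatorname{Re}W(T)\le-a/2$.

**Proposition 4.1.** *Let $0<\varepsilon<\alpha$ and $0<\eta\le1$. If (4.1) holds and $\|(I-P)\Phi(s)\|\le\eta$ on $\Sigma$, then $\|X-X_V\|_F\le C\eta^{\alpha-\varepsilon}$.*

*Proof.* We use the classical two-constants argument [16, 18]. Put $t=\varepsilon/2$. The function $\log\|(I-P)\Phi(z)\|$ is subharmonic outside $E$. It is at most $\log\eta$ on $\Sigma$. It is at most $\log C$ on $\{\omega=t\}$ for some $C\ge1$, because $\|(A-zI)^{-1}\|\le1/\operatorname{dist}(z,E)$. Comparison with $\log C+\frac{\omega-t}{1-t}\log\eta$ gives
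$$\|(I-P)\Phi(z)\|\le C\eta^{\omega(z)-t}\qquad\text{whenever }\omega(z)\ge t.$$

Choose a contour in the right half-plane that surrounds $-E$ and on which $\omega\ge\alpha-t$. The formula
$$X=-\frac1{2\pi\mathrm i}\oint\Phi(z)B^T(A^T+zI)^{-1}\,dz$$
then yields $\|X-PXP\|_F\le2\|(I-P)X\|_F\le C\eta^{\alpha-\varepsilon}$.

The linear map $Z\mapsto V\mathcal L_T^{-1}\big(L\mathcal L_A(Z)L^T\big)V^T$ has norm at most $8M/a$. It fixes $PXP$ and sends $X$ to $X_V$. Therefore $\|X-X_V\|_F\le(1+8M/a)\|X-PXP\|_F$. ∎

We also need an interpolation formula. The variable $(1-s)/(1+s)$ maps the closed right half-plane onto the closed unit disk. In this variable, $\Phi$ is analytic and uniformly bounded on a disk of radius $1/\rho>1$, where $\rho$ depends only on $E$. Its Taylor polynomial of degree $N-1$ thus has error $O(\rho^N)$ on the unit disk. Interpolate at $N$ Fekete points of the image of $\Sigma$, for which the Lagrange functions $l_i$ are bounded by one on that set. This gives nodes $s_i\in\Sigma$ with
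$$\Big\|\Phi(s)-\sum_{i=1}^Nl_i(s)\Phi(s_i)\Big\|\le CN\rho^N,\qquad |l_i(s)|\le1,\qquad s\in\Sigma.\tag{4.2}$$
A node at infinity needs no solve, since $\Phi(\infty)=0$.

**Theorem 4.2.** *Fix $k\ge1$, $J\ge1$ and $\varepsilon>0$, and let $u$ be sufficiently small. For every solver satisfying (2.2), there is a run of depth $k$ with $O(k^2p\log(1/u))$ solves whose output satisfies*
$$\|X-\widetilde X\|_F\le Cu^{k\alpha-\varepsilon}.$$

*Proof.* Choose $N=O(k\log(1/u))$ with $\rho^N\le u^k$. Compute each column of each $\Phi(s_i)$ by $k$ steps of iterative refinement, starting from zero. The right-hand side of the $j$th step lies in $\mathcal V_{j-1}$. The computed blocks have errors at most $u^k/a$.

Let $V$ span $B$ and the real and imaginary parts of these blocks. By (4.2), $\|(I-P)\Phi(s)\|\le CNu^k$ on $\Sigma$. Apply Proposition 4.1 with $S=I$ and a smaller value of $\varepsilon$. ∎

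Thus no way of nesting solves $k$ deep has a better exponent than iterative refinement of the individual systems.

### 4.2. The adaptive tangential method

Next we show that the greedy method itself attains the exponent $\alpha$. We also analyze the right-hand side $R(s)d$, which gives the same subspace as $Bd$ when the solves are exact [19]. Solving with a residual to tolerate inexactness is the idea of the residual Arnoldi method [13]. Our proof follows the spirit of the analysis of weak greedy algorithms in [5].

**Theorem 4.3.** *Let $\Sigma$ be bounded and $0<\varepsilon<\alpha$. Run the method of section 2.1 with $u$-solves, and suppose that (4.1) holds at every step. There is $u_1>0$, depending only on $E$ and $\Sigma$, such that the following hold for $u\le u_1$.*

*(a) With right-hand sides $Bd$, we have $\|X-X_V\|_F\le Cu^{\alpha-\varepsilon}$ at every step after the first $Cp\log^2(1/u)$.*

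*(b) With right-hand sides $R(s)d$ and any $\eta\in(0,1/2]$, we have $\|X-X_V\|_F\le C\eta^{\alpha-\varepsilon}$ at every step after the first $Cp\log^2(1/\eta)$.*

*Proof.* The map $V(T-sI)^{-1}L(A-sI)$ is a projector onto $\operatorname{range}(V)$, uniformly bounded for $s\in\Sigma$. Hence, for all $d$,
$$a\|(I-P)\Phi(s)d\|\le\|R(s)d\|\le C\|(I-P)\Phi(s)d\|.\tag{4.3}$$
Let $P_i$ be the projector before step $i$, and put $\varrho_i=\max_{s\in\Sigma}\|(I-P_i)\Phi(s)\|$. This sequence is nonincreasing and at most $1/a$. By (4.1) and (4.3), the selected pole and leading direction satisfy
$$\|e\|\ge c_0\varrho_i,\qquad e=(I-P_i)\Phi(s)d,$$
for a constant $c_0>0$.

The computed vector satisfies $(I-P_i)y=\pm e+\xi$. In case (a), $\|\xi\|\le u/a$, and we set $\eta=4u/(ac_0)$. In case (b), $\|\xi\|\le Cu\varrho_i$. By (4.2), there is a space $\mathcal Y$ of dimension $O(p\log(1/\eta))$ that lies within $c_0\eta/4$ of every $\Phi(s)d$ with $s\in\Sigma$ and $\|d\|=1$.

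Fix $\varrho\ge\eta$, and consider the steps with $\varrho<\varrho_i\le2\varrho$. Let $i_0$ be the first of them, and let $Q$ be the orthogonal projector onto $(I-P_{i_0})\mathcal Y$. If $u_1$ is small, then $\|\xi\|\le c_0\varrho/4$ at each such step in both cases.

At such a step, let $v_i$ be the unit vector along $(I-P_i)y$, and put $x=(I-P_{i_0})\Phi(s)d$. Then
$$|v_i^*x|=|v_i^*e|\ge\|e\|-2\|\xi\|\ge\frac{c_0\varrho}2,\qquad \|x-Qx\|\le\frac{c_0\varrho}4,\qquad \|x\|\le2\varrho .$$
It follows that $\|Qv_i\|\ge c_0/8$. The $v_i$ are orthonormal, so there are at most $64\dim(\mathcal Y)/c_0^2$ such steps.

Summing over $\varrho=\eta,2\eta,4\eta,\dots$ shows that $\varrho_i\le\eta$ after $O(p\log^2(1/\eta))$ steps. Proposition 4.1 completes the proof. ∎

Part (b) assumes that $R(s)d$ is formed exactly. It is therefore relevant when the solves are much less accurate than the remaining arithmetic, as with iterative or low-precision solvers. It does not establish full accuracy when all operations have the same precision.

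## 5. Examples

### 5.1. Sectors and real poles

**Proposition 5.1.** *Let $\Sigma=[0,\infty]$, $0<\theta<\pi/2$, and*
$$E_\kappa=\{z:\ -\kappa\le\operatorname{Re}z\le-1,\ |\arg(-z)|\le\theta\},\qquad\kappa>1.$$
*Then $\alpha(E_\kappa,\Sigma)\ge(\pi-2\theta)/(\pi-\theta)$, and $\alpha(E_\kappa,\Sigma)$ tends to this value as $\kappa\to\infty$.*

*Proof.* The function $\omega_\infty(z)=1-|\arg z|/(\pi-\theta)$ is harmonic on the two sectors $0<|\arg z|<\pi-\theta$. By the maximum principle for bounded functions, $\omega\ge\omega_\infty$ there. This gives the inequality.

Scaling $E_\kappa$ by $\kappa^{-1/2}$ does not change $\alpha$. The scaled sets increase to the whole sector without its vertex. Their harmonic measures therefore decrease to a bounded function that is harmonic on the two sectors and has the boundary values of $\omega_\infty$, except possibly at $0$ and $\infty$. This limit must be $\omega_\infty$. Evaluating at $e^{\mathrm i\theta}$ proves the claim. ∎

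| $\theta$ | $45^\circ$ | $60^\circ$ | $75^\circ$ | $85^\circ$ |
|---|---|---|---|---|
| limiting $\alpha$ | $2/3$ | $1/2$ | $2/7$ | $2/19$ |

Restricting the poles to a shorter interval can only lower $\alpha$.

Read as powers of the double-precision unit roundoff, the stagnation levels in [20, Table 3] have exponents between about $0.27$ and $0.40$. The same table reports better accuracy for a variant with repeated poles. Its depth grows with the number of steps, so the depth-one bound does not apply to it. These observations are consistent with our results. We have not computed $\alpha$ for those matrices or verified our assumptions for them.

### 5.2. A small example with correctly rounded solves

Theorem 3.4 is asymptotic, so we add an example with explicit constants. Let $N\ge3$ be odd, let $n=N+1$, and index coordinates by $0,\dots,N$. Let $Z$ be the cyclic shift, $Ze_j=e_{(j+1)\bmod n}$. With $\rho=3/4$, define
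$$A=-(I-\rho Z)(I+\rho Z)^{-1},\qquad b=\sqrt2\,(I+\rho Z)^{-1}e_0 .$$
The matrix $A$ is normal, and its eigenvalues lie on the circle with diameter $[-7,-1/7]$. Thus $A-sI$ has condition number at most $49$ for all $s\ge0$.

**Proposition 5.2.** *Let $X$ solve (1.1) with this $A$ and $B=b$, and put $\delta=\sqrt n\,3^{1-N}$. There is a unit vector $v\perp b$ such that*
$$|v^T(A-sI)^{-1}b|\le\delta\,\|(A-sI)^{-1}b\|\quad\text{for all }s\ge0,\qquad \|Xv\|\ge\frac{(2/3)^N}{\sqrt n}\,\|X\|.$$

*Proof.* Equation (1.1) is equivalent to $X-\rho^2ZXZ^T=e_0e_0^T$. Hence
$$X=\operatorname{diag}(1,\rho^2,\dots,\rho^{2N})/(1-\rho^{2n}).$$
Put $x(t)=(1,\rho t,\dots,(\rho t)^N)^T$. Then $b$ is a multiple of $x(-1)$. The vector $(A-sI)^{-1}b$ is a multiple of $(I-t\rho Z)^{-1}e_0$, and hence of $x(t)$, where $t=(1-s)/(1+s)\in(-1,1]$.

Let $\mathsf T_j$ be the Chebyshev polynomials. Write $\mathsf T_N+\mathsf T_{N-1}=\sum_jg_jt^j$, and define $w_j=g_j\rho^{-j}$. Then $w^Tx(t)=\mathsf T_N(t)+\mathsf T_{N-1}(t)$. This vanishes at $t=-1$ and is bounded by $2$ on $[-1,1]$.

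The two polynomials have opposite parity, and the nonzero coefficients of each alternate in sign. Therefore $\sum_j|g_j|y^j=|\mathsf T_N(\mathrm iy)|+|\mathsf T_{N-1}(\mathrm iy)|$ for $y>0$. Also,
$$|\mathsf T_j(\mathrm iy)|=\tfrac12\big(r^j+(-r)^{-j}\big),\qquad r=y+\sqrt{1+y^2}.$$
The values $y=4/3$ and $y=3/4$ give $r=3$ and $r=2$. Thus
$$\|w\|_1=2\cdot3^{N-1}+3^{-N},\qquad \|Xw\|_1\ge3\cdot2^{N-2}\|X\| .$$
Take $v=w/\|w\|$ and use $\|\cdot\|_1/\sqrt n\le\|\cdot\|\le\|\cdot\|_1$. This gives the bound on $\|Xv\|$ and shows that $|v^Tx(t)|\le\delta$ on $[-1,1]$. Since $\|x(t)\|\ge1$, the proof is complete. ∎

**Corollary 5.3.** *Let $n=46$. There is an orthogonal matrix $Q$ with the following property. Fix any $100$ nonnegative poles. Consider (1.1) for $(QAQ^T,2^\tau Qb)$, where $\tau$ is uniform on $[0,1]$. Round the right-hand side and the exact solutions of the shifted systems to nearest, with 53-bit significands and no underflow or overflow. With probability at least $0.99$, every $\widetilde X$ whose range lies in the span of the rounded vectors satisfies*
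$$\|X-\widetilde X\|>10^{-9}\|X\|.$$

*Proof.* Let $h$ be the unit vector along $e_0-(v^Te_0)v$. Take $(h\pm v)^T/\sqrt2$ as the first two rows of $Q$. Then $(Qv)^\perp$ consists of the vectors whose first two entries agree. It contains the right-hand side, both before and after rounding.

Since $e_0=x(0)$, we have $h^Tx(t)\ge1-\delta^2$ on $[-1,1]$. The first two entries of each exact solution therefore have the same sign, and the base-two logarithms of their moduli differ by at most $3\delta$.

There are $2^{52}$ rounding boundaries per unit interval on this logarithmic scale. The two entries thus round differently with probability at most $3\cdot2^{52}\delta<10^{-4}$. By the union bound, all rounded vectors lie in $(Qv)^\perp$ with probability at least $0.99$. In that event, Proposition 5.2 gives a relative error of at least $(2/3)^{45}/\sqrt{46}>10^{-9}$. ∎

Without rounding, $b$ and the solutions at any $45$ distinct poles form a scaled Vandermonde basis of $\mathbb R^{46}$, so projection recovers $X$ exactly. Floating-point Gram–Schmidt cannot recover the lost direction if it applies the same operations to every row, because equal entries remain equal.

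## 6. Conclusion

We determined the exponent that governs the attainable accuracy of rational Krylov methods for Lyapunov equations with inexact solves. For subspace methods of depth $k$, it is $k$ times the harmonic measure in (2.4). The lower bound holds for worst-case errors, and with $u/\sqrt m$ in place of $u$ for random errors, on all sufficiently large problems of any family satisfying Assumption 3.1. The upper bound holds for every matrix with numerical range in $E$.

The adaptive tangential method has depth one and attains the exponent $\alpha$, provided any sketch used has small enough distortion. Within our model, this exponent can be improved only by enlarging the pole set or by increasing the depth.

Our general bounds identify the exponent but not the constants, and the required size of $n$ in Theorem 3.4 is not explicit. The attainable accuracy of the repeated-pole variant of [20] remains open.
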